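\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\LK}{\ensuremath{\mathbf{LK}}}
\newcommand{\LKeq}{\ensuremath{\mathbf{LK}_=}}
\newcommand{\seq}{\rightarrow}
\newcommand{\impl}{\supset}
\newcommand{\sub}[2]{[#1\backslash #2]}
\newcommand{\at}{\mathrm{at}}
\newcommand{\qu}{\mathrm{qu}}
\newcommand{\Cr}{\mathrm{Cr}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\reach}[1]{\rightsquigarrow_{#1}}

\title{Small Decompositions Need Not Yield\\Short Proofs with Universal Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
Algorithmic cut-introduction compresses the term set of a cut-free proof and
then looks for small universal lemmas that realize the compression. We show that
such lemmas need not exist. We consider tree-like sequent proofs with equality
and atomic initial sequents. For fixed $k$ and $\varepsilon>0$ we construct Horn
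sequents of size $O(N^\varepsilon)$ with cut-free proofs of length $O(N)$ and
decompositions of size $O(\sqrt N)$, such that proofs with at most $k$ universal
cuts have length $\Omega(N)$ and the canonical solution has minimal size up to a
constant factor. A second family, of size polylogarithmic in $N$, has proofs
with universal cuts of quantifier complexity $O(\log N)$. Yet every proof with
universal cuts, however many, has length $\Omega(N)$, while length $O(N\log N)$
is possible without cuts if an equality inference may rewrite several
occurrences. Cuts with one quantifier alternation give proofs of polylogarithmic
size for this family.
\end{abstract}

\section{Introduction}

Cut-introduction aims to shorten an analytic proof by finding lemmas in it. The
method of Hetzl, Leitsch, Reis, Tapolczai and Weller~\cite{HLRTW14}, which
builds on~\cite{HLW12,HLRW14}, finds a lemma $\forall x_1\cdots\forall x_j.A$
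with $A$ quantifier-free, in logic with equality. It first represents the
instances used in the proof by a small \emph{decomposition}. Every decomposition
is realized by a \emph{canonical solution} $A$. This lowers the number of weak
quantifier-block inferences, called the quantifier complexity. But the instances
of the canonical solution spell out the whole original Herbrand sequent, so a
further step tries to replace it by a smaller formula. In~\cite{HLRTW14} this is
done by forgetful resolution and paramodulation, and the search for better
generators of consequences is left open. We ask how much any such step can
guarantee.

The method has since been developed for several lemmas~\cite{EHLRW19}, for
optimal grammars~\cite{EEH17} and for $\Pi_2$-cuts~\cite{LL18}. Leitsch and
Lettmann~\cite{LL18} point out that quantifier inferences can be saved at the
expense of the size of the cut formula. Closest to our work are the lower bounds
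of Eberhard and Hetzl~\cite{EH18} for proofs with universal cuts. They are
derived from finite languages that have no small grammar. Like the bounds
obtained from cut-elimination, they work by bounding the quantifier complexity,
and so they cannot detect a cost that lies in the cut formulas. One can of
course force long proofs by a long end-sequent, as in
$\forall x.Px\seq\bigwedge_{i<N}Ps^ia$. The case of interest is the one for
which cut-introduction is designed: a short end-sequent whose cut-free proof
uses a large and regular set of instances.

In this paper we show that even in this case universal cuts may save almost
nothing. Proofs are trees with atomic initial sequents. For any fixed number of
universal cuts there are Horn sequents on which they shorten proofs by at most a
constant factor, although one cut reduces the quantifier complexity
quadratically. On these sequents the canonical solution is optimal up to a
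constant factor (Theorem~\ref{thm.bounded}). For a second family, universal cuts
reduce the quantifier complexity exponentially, but any number of them reduces
the length by at most a logarithmic factor (Theorem~\ref{thm.many}). Here an
equality inference may rewrite several occurrences; otherwise the factor is
polylogarithmic. One quantifier alternation in the cuts makes the proofs of this
family exponentially shorter (Theorem~\ref{thm.alt}). The lower bounds allow
arbitrary quantifier-free cuts, quantifier blocks of any length, and cut
formulas with equality and new symbols.

We read a proof as a procedure that finds a false axiom instance by querying
atoms. This adapts the witnessing method of bounded
arithmetic~\cite{Buss86,Kra95} to the search problems of~\cite{LNNW95}. Our
adversary is a version with rounds of the one of Raz and McKenzie~\cite{RM99}.
In propositional logic, the pebbling bounds of~\cite{PTC77} are known to give
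formulas that need many queries, see~\cite{Urq11,Chan13}. What we need in
addition are hard graphs described by short first-order sequents with product
sets of instances and short cut-free proofs. We build them from the graphs of
Blocki and Cinkoske~\cite{BC21}, which strengthen Schnitger's
grates~\cite{Sch83}, and from an explicit variant of the graphs of Erd\H{o}s,
Graham and Szemer\'edi~\cite{EGS75}.

\section{Proofs and Decompositions}

Sequents are pairs of multisets, and proofs are trees. The calculus \LKeq\ has
the initial sequents $A\seq A$ for atomic $A$ and $\seq t=t$, the rules of \LK,
and the equality rules of~\cite{HLRTW14}. An equality rule has a left premise
with $s=t$ or $t=s$ in its succedent, and changes a formula $A[s]$ on either
side of the right premise into $A[t]$. The brackets may indicate several
occurrences. The \emph{length} $|\varphi|$ of a proof counts its inferences. A
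\emph{quasi-tautology} is a quantifier-free sequent valid in logic with
equality.

All our end-sequents have the form $S\colon\Gamma\seq G$, where $G$ is a ground
atom and $\Gamma$ consists of closed formulas $\forall\bar x.F_i$ with $F_i$
quantifier-free and $\bar x$ possibly empty.

\begin{definition}
A \emph{$\forall$-proof} is a proof in which each cut formula has the form
$\forall\bar x.A$ with $A$ quantifier-free. Free variables and symbols not
occurring in the end-sequent are allowed. A cut is a \emph{$\forall$-cut} if
$\bar x$ is nonempty. In a \emph{generalized} $\forall$-proof, every
quasi-tautology may be used as an initial sequent.
\end{definition}

\begin{definition}
For a formula, set of formulas or sequent $X$, let $\at(X)$ be the number of
different atoms in $X$ that are not equations. The \emph{weight} $\|\varphi\|$
of a generalized $\forall$-proof is the sum of $\at(X)$ over its leaves $X$.
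\end{definition}

An ordinary proof has at most $|\varphi|+1$ leaves, so
$|\varphi|\geq\|\varphi\|-1$. We state our lower bounds for the weight. They
therefore bound the length in \LKeq, and they still bound the number of symbols
when all quantifier-free reasoning is left to a decision procedure.

We recall the notions of~\cite{HLRTW14}, in the form for several cuts
of~\cite{HLRW14,EHLRW19}. The instance $F_i\sub{\bar x}{\bar t}$ is encoded by
the term $f_i(\bar t)$, with $f_i$ a new symbol. For a set $U$ of such terms,
$\Gamma[U]$ consists of the encoded instances and the quantifier-free members of
$\Gamma$. A \emph{term set} of $S$ is a finite set $T$ of such terms, all
ground, for which $\Gamma[T]\seq G$ is a quasi-tautology. The instances used in
a cut-free proof without free variables form a term set.

\begin{definition}
Let $\bar\alpha_1,\ldots,\bar\alpha_k$ be disjoint vectors of variables. A
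\emph{decomposition} $U\circ W_1\circ\cdots\circ W_k$ of $T$ consists of a set
$U$ of terms and sets $W_i$ of term vectors with variables among
$\bar\alpha_{i+1},\ldots,\bar\alpha_k$, such that
\[
T=\{u\sub{\bar\alpha_1}{\bar w_1}\cdots\sub{\bar\alpha_k}{\bar w_k}\mid
u\in U,\ \bar w_i\in W_i\}.
\]
Its \emph{size} is $|U|+\sum_i|W_i|$. A \emph{solution} is a list of
quantifier-free formulas $A_1,\ldots,A_k$, with the variables of $A_i$ among
$\bar\alpha_i,\ldots,\bar\alpha_k$, such that
\begin{equation}\label{eq.ehs}
\Gamma[U],\ \Bigl(A_i\impl\bigwedge\nolimits_{\bar w\in W_i}
A_i\sub{\bar\alpha_i}{\bar w}\Bigr)_{1\leq i\leq k}\seq G
\end{equation}
is a quasi-tautology.
\end{definition}

For $k=1$ the formula $\bigwedge\Gamma[U]\land\neg G$ is always a solution, the
\emph{canonical} one. It gives a proof with one $\forall$-cut whose quantifier
complexity is the size of the decomposition~\cite{HLRTW14}.

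\begin{example}\label{ex.chain}
The sequent $Pa,\forall x(Px\impl Psx)\seq Ps^{m^2}a$ has the term set
$\{f(s^ia)\mid i<m^2\}$, with the decomposition
$\{f(s^i\alpha)\mid i<m\}\circ\{s^{im}a\mid i<m\}$. The canonical solution has
$m+3$ atoms. It can be improved to $P\alpha\impl Ps^m\alpha$, and this
improvement gives a proof of length $O(m)$.
\end{example}

\section{Searching for a False Instance}

If $\Gamma\seq G$ is valid and $G$ is false in a structure, then some instance
of a formula in $\Gamma$ is false there. We show that proofs and solutions tell
us how to find one, and then give a criterion for this search to be expensive.

\subsection{Extracting a search procedure}

A \emph{frame} $\M$ is a nonempty domain with an interpretation of all function
symbols and constants. Those not in $S$ are interpreted in some arbitrary fixed
way. A \emph{fact} is an expression $P(\bar a)$, where $P$ is a predicate symbol
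other than equality and $\bar a$ is a tuple of elements. For a set $Z$ of facts,
$\M_Z$ is the structure in which equality is identity and exactly the facts in
$Z$ are \emph{false}. Values of terms and truth values of equations do not
depend on $Z$.

\begin{definition}
Fix $S\colon\Gamma\seq G$ and a frame $\M$. A \emph{search procedure} is a
deterministic strategy that learns about an unknown set $Z$ by asking whether
facts belong to it. It works in rounds, and the queries of a round depend only
on the answers from earlier rounds. Whenever $G$ is false in $\M_Z$, it must
output a formula $\forall\bar x.F$ of $\Gamma$ and a tuple $\bar a$ such that
$F(\bar a)$ is false in $\M_Z$. We write $\qu_r(S)$ for the least worst-case
number of queries of a search procedure with at most $r$ rounds.
\end{definition}

\begin{lemma}\label{lem.sol}
If $A_1,\ldots,A_k$ is a solution for a decomposition
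$U\circ W_1\circ\cdots\circ W_k$ of a term set of $S$, then
$\at(\Gamma[U])+\sum_i|W_i|\cdot\at(A_i)\geq\qu_{k+1}(S)$.
\end{lemma}

\begin{proof}
We assign values to $\bar\alpha_k,\ldots,\bar\alpha_1$ in this order, using one
round for each. In the round for $\bar\alpha_i$, evaluate all formulas
$A_i\sub{\bar\alpha_i}{\bar w}$ with $\bar w\in W_i$; their variables already
have values. If one of them is false, give $\bar\alpha_i$ the value of that
$\bar w$, which makes $A_i$ false. Otherwise give it any value. In both cases
the $i$-th implication of~\eqref{eq.ehs} is true. So if $G$ is false, a member
of $\Gamma[U]$ is false, and one more round finds it.\qed
\end{proof}

\begin{lemma}\label{lem.proof}
If $\varphi$ is a generalized $\forall$-proof of $S$ with $k$ $\forall$-cuts,
then $\|\varphi\|\geq\qu_{k+1}(S)$.
\end{lemma}

\begin{proof}
Going upwards from the end-sequent, one sees that every formula of $\varphi$ is
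universal prenex, possibly with an empty prefix. In particular, propositional
inferences act only on quantifier-free formulas.

We define a procedure for each subproof $\psi$, with conclusion
$\Pi\seq\Lambda$. Its input is an assignment $\theta$ to the free variables and,
for each formula occurrence in $\Lambda$, a tuple of elements for its prefix.
Its output is either
\begin{itemize}
\item an occurrence in $\Pi$ and a tuple that makes its matrix false in $\M_Z$
under $\theta$, or
\item an occurrence in $\Lambda$ whose matrix is true in $\M_Z$ under $\theta$
and the given tuple.
\end{itemize}
In a call to a premise, side formulas keep their tuples, and $\theta$ is
unchanged except at $\forall_{\rm r}$. If a call outputs a side formula, that
output is passed on. It remains to describe the calls, and the output when no
side formula is returned.

\emph{Initial sequent.} Query the facts denoted by its atoms under $\theta$.
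This determines the truth values of all its formulas. As the sequent is valid,
a correct output exists.

\emph{Weakening and contraction.} Call the premise. The two copies of a formula
contracted in the succedent receive the same tuple. An output for either copy of
a contracted formula is correct for the principal formula.

\emph{Propositional rule or quantifier-free cut.} Call the premises in parallel.
Each returns an auxiliary formula, which is false if it is in an antecedent and
true if it is in a succedent. For a cut this is impossible. For a propositional
rule, the truth table of the connective shows that the principal formula is a
correct output.

\emph{Equality rule.} Call both premises in parallel. If $A[t]$ is in the
succedent, hand its tuple to $A[s]$. The left call returns the equation, so $s$
and $t$ have the same value under $\theta$. Hence the output for $A[s]$ is
correct for $A[t]$.

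\emph{$\forall_{\rm l}$ with term $t$.} Call the premise. It returns the
auxiliary formula with a tuple $\bar a$. Output the principal formula with
$(t^\theta,\bar a)$.

\emph{$\forall_{\rm r}$ with eigenvariable $\alpha$.} Let $(b,\bar b)$ be the
tuple of the principal formula. Call the premise with $\theta[\alpha\mapsto b]$
and the tuple $\bar b$ for the auxiliary formula. If that formula is returned,
output the principal formula. All outputs remain correct under $\theta$ because
$\alpha$ does not occur in the conclusion.

\emph{$\forall$-cut on $\forall\bar x.A$.} First call the premise that has the
cut formula in its antecedent. If it returns the cut formula with a tuple
$\bar a$, call the other premise with $\bar a$ as the tuple of the cut formula.
Since $A(\bar a)$ is false, this call returns a side formula.

Each premise is called at most once, so at most $\|\psi\|$ queries are made.
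Calls are sequential only at $\forall$-cuts. By induction, a subproof with $j$
$\forall$-cuts needs at most $j+1$ rounds: at a $\forall$-cut we have
$(j_1+1)+(j_2+1)=j+1$. For $\psi=\varphi$ and $G$ false, the output must be a
formula of $\Gamma$ with a falsifying tuple.\qed
\end{proof}

\subsection{A game on graphs}

Let $H$ be a finite directed acyclic graph whose vertices are facts, with a
distinguished vertex $z_0$. Predecessors are always immediate predecessors. We
write $y\reach{Q}z$ if there is a path from $y$ to $z$, possibly of length $0$,
with no vertex in $Q$.

\begin{definition}\label{def.describe}
The sequent $\Gamma\seq G$ \emph{describes} $H$ over $\M$ if $G$ denotes $z_0$
and, for each $\forall\bar x.F$ in $\Gamma$ and each tuple $\bar a$, there is a
vertex $v$ with the following property. If $Z$ is a set of vertices and
$F(\bar a)$ is false in $\M_Z$, then $Z$ contains $v$ but no predecessor of $v$.
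\end{definition}

\begin{definition}
In the \emph{$(r,q)$-game} on $H$ we put $Q_0=\emptyset$. In round
$i=1,\ldots,r$, Blocker chooses a set $Q_i\supseteq Q_{i-1}$ of at most $q$
vertices. Then Runner chooses $z_i\notin Q_i$ with $z_i\reach{Q_{i-1}}z_{i-1}$.
Runner wins if she can make all $r$ moves and $z_r$ has a predecessor outside
$Q_r$.
\end{definition}

\begin{lemma}\label{lem.game}
If $S$ describes $H$ over $\M$ and Runner has a winning strategy in the
$(r,q)$-game, then $\qu_r(S)>q$.
\end{lemma}

\begin{proof}
Suppose a search procedure uses $r$ rounds, some possibly empty, and at most $q$
queries. Let Blocker play the set $Q_i$ of vertices queried in the first $i$
rounds. Runner's first $i$ moves combine into a path from $z_i$ to $z_0$. Let
$Z_i$ be its set of vertices, and answer the queries of round $i$ according to
$Z_i$. The pieces added to the path after round $i$ avoid $Q_i$. So at every
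stage all answers given so far agree with the current path, and in the end they
agree with $Z_r$.

They also agree with $Z'=Z_r\cup\{u\}$, where $u\notin Q_r$ is a predecessor of
$z_r$. Both sets contain $z_0$, so the procedure outputs the same instance for
both, and this instance is false in both structures. Let $v$ be its vertex from
Definition~\ref{def.describe}. Then $v\in Z_r$, and $v$ has no predecessor in
$Z'$. But every vertex of $Z_r$ has a predecessor in $Z'$.\qed
\end{proof}

\begin{example}
Take the natural numbers as the frame for Example~\ref{ex.chain}. The improved
solution gives a procedure that queries $P(0),P(m),\ldots,P(m^2)$ and then
inspects a single interval of length $m$. It is cheap because a few vertices cut
a path into short pieces. The graphs below have no such weakness.
\end{example}

\section{A Fixed Number of Cuts}

We use the following result as a building block.

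\begin{proposition}[{\cite[Theorem~3]{BC21}}]\label{prop.st}
For every $m\geq1$ there is a directed acyclic graph $R_m$ with $O(m)$ vertices,
in-degree $O(1)$, $m$ inputs and $m$ outputs that has the following property.
After deleting any $j\leq m$ vertices, there remain $m-j$ inputs and $m-j$
outputs such that each of these inputs has a path to each of these outputs.
\end{proposition}

We may assume that inputs have no predecessors and are distinct from outputs.
To arrange this, attach a new vertex before each input and after each output,
and treat the deletion of a new vertex as the deletion of its neighbour.

Fix $k,e\geq1$. Constants implied in this section depend only on $k$ and $e$.
For $m\geq2$ put
\[
d=2e,\qquad N=m^d,\qquad h=d(k+2),\qquad [m]=\{1,\ldots,m\}.
\]
We join $h+1$ copies of the cube $[m]^d$ by placing a copy of $R_m$ on every
line in one coordinate direction, changing the direction at each stage. The
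language has the constants $1,\ldots,m$, predicate symbols $L_0,\ldots,L_h$ of
arity $d$, and predicate symbols $P_{i,v}$ of arity $d-1$. For
$\bar x=(x_1,\ldots,x_{d-1})$, let $\bar x\langle i,a\rangle$ result from
inserting $a$ into $\bar x$ at the position in $\{1,\ldots,d\}$ that is
congruent to $i$ modulo $d$. For $1\leq i\leq h$ and a vertex $v$ of $R_m$,
define
\[
A_{i,v}(\bar x)=
\begin{cases}
L_{i-1}(\bar x\langle i,a\rangle)&\text{if $v$ is the $a$-th input,}\\
L_{i}(\bar x\langle i,a\rangle)&\text{if $v$ is the $a$-th output,}\\
P_{i,v}(\bar x)&\text{otherwise.}
\end{cases}
\]

\begin{definition}
The sequent $S_m$ has the succedent $L_h(1,\ldots,1)$. For each pair $(i,v)$
such that $i=1$ or $v$ is not an input, its antecedent contains the Horn clause
\[
\forall\bar x\,\Bigl(\bigwedge\nolimits_{u\text{ predecessor of }v}
A_{i,u}(\bar x)\impl A_{i,v}(\bar x)\Bigr).
\]
If $v$ has no predecessor, this is read as $\forall\bar x.A_{i,v}(\bar x)$.
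\end{definition}

Take the frame with domain $[m]$ in which each constant denotes itself. For each
$i$ and $\bar a\in[m]^{d-1}$, the facts $A_{i,v}(\bar a)$ carry a copy of $R_m$.
Let $H$ be the union of these copies, with $z_0=L_h(1,\ldots,1)$. It is acyclic
and has $O(N)$ vertices, each lying in at most two copies. Every vertex is the
head of exactly one clause instance, whose body lists its predecessors. Hence
$S_m$ describes $H$.

For $0\leq s\leq k+2$ let $Y_s$ be the set of the $N$ facts $L_{sd}(\bar a)$.
For $s\geq1$, call $z\in Y_s$ \emph{$Q$-good} if $y\reach{Q}z$ holds for at
least $N/2$ vertices $y\in Y_{s-1}$.

\begin{lemma}\label{lem.good}
Let $1\leq s\leq k+2$. Every vertex of $Y_s$ is $\emptyset$-good. If
$|Q|<N/16$, then fewer than $N/2$ vertices of $Y_s$ fail to be $Q$-good.
\end{lemma}

\begin{proof}
In a copy of $R_m$ containing $j$ vertices of $Q$, mark at most $j$ inputs and
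$j$ outputs so that $y\reach{Q}z$ for all its other inputs $y$ and outputs $z$.
This is possible by Proposition~\ref{prop.st}; for $j>m$ mark them all. In total
at most $4|Q|<N/4$ vertices are marked.

For $\bar a,\bar b\in[m]^d$ consider the vertices
\[
y_l=L_{(s-1)d+l}(b_1,\ldots,b_l,a_{l+1},\ldots,a_d)\qquad(0\leq l\leq d).
\]
Then $y_{l-1}$ is an input and $y_l$ an output of the same copy. So if no $y_l$
is marked, $y_0\reach{Q}y_d$. For $Q=\emptyset$ this proves the first claim. In
general, a given vertex occurs among $y_0,\ldots,y_d$ for at most $N$ pairs
$(\bar a,\bar b)$. Hence $y\reach{Q}z$ fails for fewer than $N^2/4$ pairs in
$Y_{s-1}\times Y_s$. Each $z$ that is not $Q$-good accounts for more than $N/2$
of them.\qed
\end{proof}

\begin{theorem}\label{thm.bounded}
Fix $k,e\geq1$ and let $N=m^{2e}$. The Horn sequent $S_m$ has $O(N^{1/(2e)})$
symbols, and the following hold.
\begin{enumerate}
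\item $S_m$ has a cut-free proof of length $O(N)$ whose term set has a
decomposition $U\circ W$ of size $O(\sqrt N)$. The canonical solution has
$O(\sqrt N)$ symbols.
\item Every solution $A$ for $U\circ W$ satisfies $\at(A)\geq\sqrt N/16-O(1)$.
\item Every generalized $\forall$-proof of $S_m$ with at most $k$
$\forall$-cuts has weight at least $N/16$. Every such proof in \LKeq\ has length
at least $N/16-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $S_m$ as $\Gamma\seq G$. There are $O(m)$ clauses, each of bounded size.

For (1), list the vertices of $H$ in topological order as atoms
$B_1,\ldots,B_t$. The sequent $\Gamma,B_1,\ldots,B_t\seq G$ follows from
$G\seq G$ by $O(N)$ weakenings. We remove $B_t,\ldots,B_1$ in turn. To remove
$B_j$, derive the body of its clause instance from the earlier atoms by
$\land_{\rm r}$ and apply $\impl_{\rm l}$; this is skipped if the body is empty.
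Then introduce the quantifiers and contract. Each removal takes $O(1)$
inferences. The term set consists of all $f_{i,v}(\bar a)$ with
$\bar a\in[m]^{2e-1}$, where $(i,v)$ ranges over the clauses. It equals
$U\circ W$ for
\[
U=\{f_{i,v}(\alpha_1,\ldots,\alpha_e,\bar b)\mid
(i,v)\text{ a clause},\ \bar b\in[m]^{e-1}\},\qquad W=[m]^e.
\]
Here $|W|=\sqrt N$ and $|U|=O(\sqrt N)$, and the members of $\Gamma[U]$ have
bounded size.

Next, Runner wins the $(k+1,q)$-game for every $q<N/16$ by keeping $z_i$ a
$Q_i$-good vertex of $Y_{k+2-i}$. This holds for $i=0$ by Lemma~\ref{lem.good}.
In round $i\leq k+1$, at least $N/2$ vertices $y\in Y_{k+2-i}$ satisfy
$y\reach{Q_{i-1}}z_{i-1}$, and by the same lemma one of them is $Q_i$-good. A
$Q_i$-good vertex lies outside $Q_i$ and has a predecessor outside $Q_i$, so the
moves are legal and the last position is winning.

Lemma~\ref{lem.game} gives $\qu_r(S_m)\geq N/16$ for all $r\leq k+1$. Now (3)
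follows from Lemma~\ref{lem.proof}. Lemma~\ref{lem.sol} yields
$O(\sqrt N)+\sqrt N\cdot\at(A)\geq N/16$, which is (2).\qed
\end{proof}

The decomposition in the theorem is one that the $\Delta$-table
of~\cite{HLRTW14} contains: the sets $\{u\}\circ W$ for $u\in U$, listed in
lexicographic order, all have the key $W$. Its size is optimal up to a constant
factor, since the term set has at least $N$ elements. Thus the decomposition
step works as well as it can, and no generator of consequences can then shrink
the canonical solution by more than a constant factor. Changing the term set or
the decomposition does not help either. By Lemma~\ref{lem.sol}, every choice of
$U'\circ W'$ and of a solution $A$ satisfies $|U'|+|W'|\cdot\at(A)=\Omega(N)$.

\section{Arbitrarily Many Cuts}

We now let the number of cuts be unrestricted and make the end-sequent
exponentially smaller than its proofs. The sequent expresses an instance of
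course-of-values induction on numbers with $2n$ bits. Equality serves to compute
the earlier values to which the induction step refers.

\subsection{The sequents}

\begin{proposition}[Gabber and Galil~\cite{GG81}]\label{prop.gg}
Let $X\subseteq(\mathbb{Z}/m\mathbb{Z})^2$, and let $X'$ be the union of the
images of $X$ under the five maps that send $(x,y)$ to $(x,y)$, $(x,x+y)$,
$(x,x+y+1)$, $(x+y,y)$ and $(x+y+1,y)$. Then
$|X'|\geq\bigl(1+\delta(1-|X|/m^2)\bigr)|X|$, where $\delta=(2-\sqrt3)/4$.
\end{proposition}

All intervals below are intervals of integers. Fix $c\in\mathbb{N}$ with
$(1+\delta/4)^c\geq6$. Identify $[0,4^j)$ with $(\mathbb{Z}/2^j\mathbb{Z})^2$ by
splitting binary representations in half, and let $\Sigma_j$ be the set of
compositions of $c$ of the five maps. One application of
Proposition~\ref{prop.gg} never shrinks a set, and it enlarges a set of density
below $3/4$ by a factor of at least $1+\delta/4$. Therefore
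\begin{equation}\label{eq.expand}
X\subseteq[0,4^j),\quad |X|\geq\tfrac18 4^j\quad\Longrightarrow\quad
\Bigl|\bigcup\nolimits_{\pi\in\Sigma_j}\pi(X)\Bigr|\geq\tfrac34 4^j.
\end{equation}

For $1\leq j<n$ and $\pi\in\Sigma_j$ define a function on $[0,4^n)$ by
\[
g_{j,\pi}(p\,4^j+x)=
\begin{cases}(p-1)4^j+\pi(x)&\text{if }p\geq1,\\ 0&\text{if }p=0,\end{cases}
\qquad(0\leq x<4^j).
\]
There are $O(n)$ such functions $g$, and $g(v)<v$ for $v>0$. Let $H_n$ have the
vertices $[0,4^n)$, an edge from $g(v)$ to $v$ for every $g$ and every $v>0$,
and $z_0=4^n-1$.

We write numbers as vectors of $2n$ bits, with the most significant bit first.
Each $g$ is computed by a bounded number of additions, a decrement and a test
for zero. So each of its bits has a Boolean formula of depth $O(\log n)$. Using
the constants $0,1$ and a binary function symbol $\uparrow$ for negated
conjunction, we obtain a vector $\bar g(\bar x)$ of terms of depth $O(\log n)$,
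and hence of polynomial size, that computes $g$. Let $E$ consist of
$\neg\,0=1$ and the four ground equations of the truth table of $\uparrow$. Let
$\bar y\prec\bar x$ abbreviate
\[
\bigwedge_{i=1}^{2n}(y_i=0\lor y_i=1)\ \land\
\bigvee_{i=1}^{2n}\Bigl(\bigwedge_{l<i}y_l=x_l\land y_i=0\land x_i=1\Bigr).
\]

\begin{definition}
With $P$ a predicate symbol of arity $2n$, let
\begin{gather*}
F(\bar x)\ =\ \Bigl(\bigwedge\nolimits_g\bigl(\bar g(\bar x)\prec\bar x\impl
P(\bar g(\bar x))\bigr)\Bigr)\impl P(\bar x),\\
I_n\colon\quad E,\ P(0^{2n}),\ \forall\bar x.F(\bar x)\ \seq\ P(1^{2n}).
\end{gather*}
\end{definition}

Take the frame $\{0,1\}$ with the intended interpretation, and identify a number
$v$ with the fact $P(v)$. The formulas of $E$ are true. The formulas $P(0^{2n})$
and $F(0^{2n})$ can be false only if $0\in Z$, and $0$ has no predecessor. For
$v>0$ all guards $\bar g(v)\prec v$ are true, so $F(v)$ is false exactly when
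$Z$ contains $v$ but none of its predecessors. Thus $I_n$ describes $H_n$.

\subsection{A strategy for Runner}

Following an idea of~\cite{EGS75}, call an integer $z$ \emph{$Q$-crowded} if
$|Q\cap(z-\ell,z]|>\ell/12$ for some integer $\ell\geq1$. Let $\Cr(Q)$ be the
set of these integers. It contains $Q$ and is monotone in $Q$. Moreover,
\begin{equation}\label{eq.crowded}
|\Cr(Q)|\leq12|Q|.
\end{equation}
Indeed, a witnessing interval meets $Q$ and is shorter than $12|Q|$, so $\Cr(Q)$
is finite. Choose a witnessing interval for its largest element, then one for
the largest element below that interval, and so on. These intervals are disjoint
and cover $\Cr(Q)$, and more than a twelfth of each lies in $Q$.

A \emph{$j$-block} is an interval $[p\,4^j,(p+1)4^j)$ with $p\in\mathbb{Z}$. Put
$K_0(z)=\{z\}$, and let $K_j(z)$ be the $j$-block immediately below the
$j$-block that contains $K_{j-1}(z)$. Then $K_j(z)$ lies entirely below
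$K_{j-1}(z)$, and their least elements differ by at most $7\cdot4^{j-1}$.
Summing these differences gives
\begin{equation}\label{eq.near}
K_j(z)\subseteq(z-3\cdot4^j,z].
\end{equation}

\begin{lemma}\label{lem.half}
Let $z\notin\Cr(Q)$ be a vertex of $H_n$, and suppose $\min K_j(z)\geq0$. Then
$y\reach{Q}z$ holds for at least half of the elements $y$ of $K_j(z)$.
\end{lemma}

\begin{proof}
For $j=0$ this says $z\notin Q$. Let $j\geq1$. The $j$-block immediately above
$K_j(z)$ has index $p\geq1$ and contains $K_{j-1}(z)\subseteq[0,4^n)$, so
$j<n$. By induction, this block contains at least $4^{j-1}/2=4^j/8$ vertices $x$
with $x\reach{Q}z$. By~\eqref{eq.expand} they have at least $\frac34 4^j$
predecessors in $K_j(z)$. Since $z$ is not crowded, \eqref{eq.near} shows that
at most $3\cdot4^j/12=\frac14 4^j$ of these lie in $Q$.\qed
\end{proof}

\begin{lemma}\label{lem.run}
For $n\geq5$, $q=4^n/300$ and every $r$, Runner has a winning strategy in the
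$(r,q)$-game on $H_n$.
\end{lemma}

\begin{proof}
Runner charges the distance she travels to the crowded vertices she passes. She
maintains
\begin{equation}\label{eq.inv}
z_i\notin\Cr(Q_i)\qquad\text{and}\qquad
z_0-z_i\leq24\,|\Cr(Q_i)\cap(z_i,z_0]|.
\end{equation}
This holds for $i=0$. In round $i$ put $z=z_{i-1}$ and $X=\Cr(Q_i)$. Let $j$ be
least with $|K_j(z)\cap X|<4^j/2$; it exists because $X$ is finite. If $j=0$,
then $z\notin X$, and $z_i=z$ is a legal move that preserves~\eqref{eq.inv}.

If $j\geq1$, then $|K_{j-1}(z)\cap X|\geq4^j/8$. For every $y\in K_j(z)$ we have
$K_{j-1}(z)\subseteq(y,z]$, so~\eqref{eq.near} gives
\[
z-y<3\cdot4^j\leq24\,|X\cap(y,z]|.
\]
Add the inequality in~\eqref{eq.inv} for $i-1$, and use
$\Cr(Q_{i-1})\subseteq X$ and~\eqref{eq.crowded}:
\[
z_0-y\leq24\,|X\cap(y,z_0]|\leq288q.
\]
In particular $y\geq4^n/25-1>12$. So Lemma~\ref{lem.half} applies to $z$ and
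$Q_{i-1}$, and at least half of the $y\in K_j(z)$ satisfy $y\reach{Q_{i-1}}z$.
Fewer than half of the elements of $K_j(z)$ lie in $X$. Runner takes as $z_i$
such a $y$ outside $X$, and~\eqref{eq.inv} holds again.

After the last round, \eqref{eq.inv} and~\eqref{eq.crowded} give $z_r>12$. By
\eqref{eq.near} and Lemma~\ref{lem.half} with $j=1$, a path of positive length
that avoids $Q_r$ ends in $z_r$. So $z_r$ has a predecessor outside $Q_r$.\qed
\end{proof}

\begin{theorem}\label{thm.many}
For $n\geq5$ the sequent $I_n$ has $n^{O(1)}$ symbols, and the following hold.
\begin{enumerate}
\item $I_n$ has a cut-free proof of length $O(n4^n)$ whose term set has the
decomposition
$\{f(\alpha_1,\ldots,\alpha_{2n})\}\circ\{0,1\}\circ\cdots\circ\{0,1\}$
of size $4n+1$. It also has a $\forall$-proof of quantifier complexity $4n$.
\item Every solution $A_1,\ldots,A_{2n}$ for this decomposition satisfies
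$\sum_i\at(A_i)\geq4^n/600-O(n)$.
\item Every generalized $\forall$-proof of $I_n$, with any number of cuts, has
weight greater than $4^n/300$. Every such proof in \LKeq\ has length greater
than $4^n/300-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem.game} and~\ref{lem.run}, $\qu_r(I_n)>4^n/300$ for all $r$.
Since $\at(F)=O(n)$, Lemmas~\ref{lem.sol} and~\ref{lem.proof} give (2) and (3).

For (1), let $F^*(v)$ result from $F(v)$ by evaluating all terms. Replacing all
occurrences of $a\uparrow b$ by its value, for each of the four pairs
$a,b\in\{0,1\}$ in turn, lowers the maximal depth of terms unless it is already
$0$. Reading these replacements backwards, we can change $F^*(v)$ into $F(v)$ in
an antecedent by $O(\log n)$ equality inferences with equations from $E$.

Now proceed as in Theorem~\ref{thm.bounded}. Start with all atoms $P(v)$ in the
antecedent and remove them for $v=4^n-1,\ldots,1$. Each of the $O(n)$ conjuncts
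in the body of $F^*(v)$ follows from the atom $P(g(v))$, which is still present,
by a weakening and $\impl_{\rm r}$. Apply $\land_{\rm r}$ and $\impl_{\rm l}$,
change $F^*(v)$ into $F(v)$, introduce the $2n$ quantifiers and contract. This
takes $O(n)$ inferences for each $v$. The instance $F(0^{2n})$ is introduced by
weakening and quantified as well. The term set is
$\{f(\bar b)\mid\bar b\in\{0,1\}^{2n}\}$, which has the stated decomposition.

Finally, for $0\leq i\leq2n$ put
\[
C_i=\forall x_1\cdots\forall x_i\bigwedge\nolimits_{\bar b\in\{0,1\}^{2n-i}}
F(x_1,\ldots,x_i,\bar b).
\]
Then $C_{2n}$ is the quantified formula of $I_n$. Each sequent
$C_i\seq C_{i-1}$ is proved with two weak quantifier blocks, and
$E,P(0^{2n}),C_0\seq P(1^{2n})$ is proved with none. Cutting these together
gives quantifier complexity $4n$.\qed
\end{proof}

So the cut-free proof, of length $\lambda$ say, cannot be shortened below
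$\Omega(\lambda/\log\lambda)$ by universal cuts. If an equality inference may
rewrite only one occurrence, the bound on the length in (1) becomes
$n^{O(1)}4^n$, and the rest of the theorem is unchanged.

Lemmas~\ref{lem.sol} and~\ref{lem.proof} use only that quasi-tautologies hold in
every $\M_Z$. Hence (2) and (3) remain true if quasi-tautologies are taken
modulo any equational theory that holds in the frame, such as the theory of
Boolean algebras.

\subsection{Proof with one alternation}

The sequents $I_n$ are hard only for universal lemmas. The guards in $F$, which
played no role so far, make this easy to verify.

\begin{theorem}\label{thm.alt}
$I_n$ has an \LKeq-proof with $n^{O(1)}$ symbols in which every cut formula has
the form $\forall\bar x\exists\bar y.A$, with $A$ quantifier-free and the blocks
possibly empty.
\end{theorem}

\begin{proof}
Let $\Gamma$ be the antecedent of $I_n$ and
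$B(\bar x)=\forall\bar y(\bar y\prec\bar x\impl P(\bar y))$. The following
sequents have proofs of polynomial size with only quantifier-free cuts. Here
$\bar t$ is a vector of variables and constants, and $\bar u$ is a vector of
$p=2n-j-1$ variables.
\begin{enumerate}
\item[(a)] $\Gamma,B(\bar t)\seq P(\bar t)$.
\item[(b)] $\Gamma\seq B(0^{2n})$.
\item[(c)] $\Gamma,B(\bar u01^j)\seq B(\bar u10^j)$, for $0\leq j<2n$.
\end{enumerate}
For (a), instantiate $B(\bar t)$ with every $\bar g(\bar t)$ and use
$F(\bar t)$. For (b), note that each disjunct in the second part of
$\bar y\prec0^{2n}$ contains $0=1$.

For (c), we have $P(\bar u01^j)$ by (a). Assume $\bar y\prec\bar u10^j$. To
derive $P(\bar y)$, distinguish which disjunct $i$ holds. If $i\leq p$, the same
disjunct gives $\bar y\prec\bar u01^j$, and $B(\bar u01^j)$ applies. If $i>p+1$,
the disjunct contains $0=1$. If $i=p+1$, it says that $\bar y$ begins with
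$\bar u0$. We then split on $y_l=0\lor y_l=1$ for $l=p+2,\ldots,2n$ in turn. At
the first $l$ with $y_l=0$ we obtain $\bar y\prec\bar u01^j$ and stop. If there
is none, $\bar y$ equals $\bar u01^j$ componentwise, and equality inferences
give $P(\bar y)$. There are $O(n)$ cases in all.

For $0\leq j\leq2n$ and a vector $\bar u$ of $2n-j$ variables, put
\[
M_j=\exists\bar y\,\Bigl(\bigl(\bar y\prec\bar u0^j\impl P(\bar y)\bigr)\impl
\bigl(\bar z\prec\bar u1^j\impl P(\bar z)\bigr)\Bigr),\qquad
J_j=\forall\bar u\forall\bar z.M_j.
\]
Thus $J_j$ is a prenex form of $\forall\bar u(B(\bar u0^j)\impl B(\bar u1^j))$.
The three sequents
\[
J_j,B(\bar t0^j)\seq B(\bar t1^j),\qquad
\seq M_j,B(\bar u0^j),\qquad B(\bar u1^j)\seq M_j
\]
have cut-free proofs of polynomial size. By the last two, a proof of
$\Pi,B(\bar u0^j)\seq B(\bar u1^j)$ with $\Pi$ closed extends to a proof of
$\Pi\seq J_j$, using two $\forall$-cuts, a contraction and $\forall_{\rm r}$.

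This gives $\seq J_0$ at once. It also gives $\Gamma,J_j\seq J_{j+1}$, from the
chain
\[
B(\bar u00^j)\ \Rightarrow\ B(\bar u01^j)\ \Rightarrow\ B(\bar u10^j)\
\Rightarrow\ B(\bar u11^j).
\]
Its outer steps use $J_j$, whose two copies are then contracted, and its middle
step is (c). Cuts on $J_0,\ldots,J_{2n-1}$ yield $\Gamma\seq J_{2n}$, with each
of these proofs used once. Finally $J_{2n}$ and (b) give $B(1^{2n})$, and (a)
gives $P(1^{2n})$.\qed
\end{proof}

\section{Conclusion}

A small decomposition guarantees low quantifier complexity, but even for short
end-sequents it does not guarantee a short proof with universal cuts. In the
worst case, improving the canonical solution gains only a constant factor, and
so does the introduction of any fixed number of universal cuts. On the sequents
$I_n$, arbitrarily many universal cuts gain at most a logarithmic factor in
length. Of the two extensions of the logical setting proposed
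in~\cite{HLRTW14}, reasoning modulo the natural equational theory leaves the
lower bound on the weight intact, while quantifier alternation gives an
exponential improvement.

We do not know whether the logarithmic factor can be removed for an unrestricted
number of cuts. Horn clauses of bounded size cannot achieve this through our
lemmas, since on a graph with $N$ vertices and bounded in-degree a false clause
can be found with $O(N/\log N)$ queries~\cite{DT85,Chan13}. Another open
question is whether our bounds on the number of inferences survive when initial
sequents $A\seq A$ may be compound. In that calculus our results bound the
number of symbols only.

\end{document}
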